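\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newcommand{\tri}{\stackrel{\triangle}{=}}
\newcommand{\cF}{\overrightarrow{F}}
\newcommand{\cR}{\overrightarrow{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent Proof.\ }
\newcommand{\epf}{\ $\bullet$\medskip}

\title{\bf Causal Loss and Memory Gain in Rate Distortion\\ on Abstract Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal and the classical rate distortion functions are compared at a common slope, for single letter distortion. Suppose that the distortion is bounded, and that the law of the future of the source given its past is at least $\theta>0$ times its unconditional law. Then the loss due to causality is at least a constant times the square of the gain due to memory. The constant does not depend on the alphabets or the horizon, and the exponent two is optimal. A bound of the same form holds for stationary finite Markov chains whose consecutive letters have no common part. For squared error, and square integrable stationary sources with finite lautum information between past and future, the loss vanishes if and only if the gain does.
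\end{abstract}

\section{INTRODUCTION}

This paper asks when the causal rate distortion function can be equal, or close, to the classical one. For a source $X^n=(X_0,\ldots,X_n)$, a reproduction $Y^n$ and a slope $s<0$, consider
\begin{equation}\label{J}
J\tri\frac1{n+1}\Big(I(X^n;Y^n)-s\sum_{i=0}^nE\rho_i(X_i,Y_i)\Big).
\end{equation}
Let $F_{0,n}(s)$ be the infimum of $J$ over all reconstruction kernels, and $\cF_{0,n}(s)$ its infimum over the causal products
\begin{equation}\label{causal}
\otimes_{i=0}^n q_i(dy_i;y^{i-1},x^i).
\end{equation}
These are the intercepts of the supporting lines of slope $s$ to the classical and the causal rate distortion functions. Let $F^\circ_{0,n}(s)$ be the classical value for the source with the same marginals and independent letters. The \emph{causal loss} and the \emph{memory gain} are
\[
L_{0,n}(s)\tri\cF_{0,n}(s)-F_{0,n}(s),\qquad G_{0,n}(s)\tri F^\circ_{0,n}(s)-F_{0,n}(s).
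\]
Memoryless kernels are causal, so $0\le L_{0,n}\le G_{0,n}$.

Charalambous, Stavrou and Kourtellaris \cite{CSK} motivate the causal problem on abstract alphabets by remarking that the classical optimal kernel is causal only in special cases, such as independent sources. They do not determine these cases. Since a causal kernel may use the whole past, one could expect it to collect the entire memory gain for suitably matched sources and distortions. We show that, for large classes of sources, no such match exists. If $0\le\rho_i\le\rho_{\max}$ and $P(X_{i+1}^n\in\cdot\,|X^i)\ge\theta P(X_{i+1}^n\in\cdot)$ for all $i$, then
\begin{equation}\label{main}
\frac{\theta^3e^{2s\rho_{\max}}}{361}\;G_{0,n}(s)^2\ \le\ L_{0,n}(s)\ \le\ G_{0,n}(s).
\end{equation}
This is Theorem~\ref{thA}. It holds on arbitrary Polish alphabets, and needs neither stationarity nor a Markov property.

Two further theorems relax the hypotheses. Theorem~\ref{thB} gives a quadratic bound for stationary finite Markov chains with forbidden transitions and bounded distortion, provided that consecutive letters have no common part in the sense of G\'acs and K\"orner \cite{GK}. Theorem~\ref{thC} allows unbounded distortions such as squared error, for stationary sources with finite lautum information \cite{PV} between past and future. There the conclusion is that the limiting loss vanishes exactly when the limiting gain does. Examples show that the exponent in (\ref{main}) is optimal, that a common part can destroy the conclusion, and that the comparison has to be made at equal slope rather than at equal distortion.

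The causal function goes back to Gorbunov and Pinsker \cite{GP73}. Earlier comparisons with the classical function give upper bounds on the gap or treat particular sources. For a class of stationary Gaussian sources the two functions agree asymptotically at small distortion \cite{GP91}. The Gaussian gap is at most half a bit \cite{ZKE}, and sharper upper bounds are found in \cite{DO}. Explicit comparisons for Gauss--Markov and binary Markov sources appear in \cite{DO,MI,SKC}; these are the closest results to ours. An upper bound on the memory gain is due to Wyner and Ziv \cite{WZ}. We know of no earlier lower bound on the loss for general sources and distortions, where neither function is known in closed form. Since $H(Y^n)\ge I(X^n;Y^n)$, our lower bounds apply also to the causal codes of Neuhoff and Gilbert \cite{NG}.

The proof follows a causal kernel up to time $i$ and completes it with the best non-causal kernel. This splits the loss into one-step losses, a device familiar from online decision problems \cite{VB}. We also use the standard dual form of the classical problem \cite{Berger,Csiszar}. The new step is that a small one-step loss forces the optimal partition function to factorize approximately. The factorizations are then summed along an independent copy of the source. No formula for the optimal causal kernel is needed.

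\section{PROBLEM FORMULATION}

The alphabets ${\cal X}_i,{\cal Y}_i$ are Polish spaces, all measures are countably additive, and logarithms are natural. The source has law $\mu$, and $E_\mu$ denotes integration of source letters against their unconditional law. The distortion functions $\rho_i:{\cal X}_i\times{\cal Y}_i\to[0,\infty)$ are Borel measurable. We assume throughout that there are letters $y_i^\circ$ with $E\rho_i(X_i,y_i^\circ)<\infty$. The slope $s<0$ is fixed, and
\[
k_i(x,y)\tri e^{s\rho_i(x,y)}\in(0,1].
\]

\subsection{Causal, Classical and Memoryless Functions}

A kernel is causal if it has the form (\ref{causal}). Equivalently, $Y^i\leftrightarrow X^i\leftrightarrow X_{i+1}^n$ is a Markov chain for every $i$. For such kernels mutual and directed information coincide \cite{CSK}.

\begin{definition}
$R_{0,n}(D)$ is the infimum of $\frac1{n+1}I(X^n;Y^n)$ subject to $\frac1{n+1}\sum_iE\rho_i(X_i,Y_i)\le D$, and $\cR_{0,n}(D)$ is the same infimum over causal kernels. Thus
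\[
F_{0,n}(s)=\inf_D\{R_{0,n}(D)-sD\},\qquad \cF_{0,n}(s)=\inf_D\{\cR_{0,n}(D)-sD\}.
\]
Further, $F^\circ_{0,n}(s)=\frac1{n+1}\sum_if_i$, where $f_i\tri\inf\{I(X_i;Y_i)-sE\rho_i(X_i,Y_i)\}$.
\end{definition}

By the \emph{stationary case} we mean that $\{X_i:i\in\mathbb Z\}$ is stationary and that the alphabets and $\rho_i=\rho$ do not depend on $i$. Kernels can then be concatenated, so by subadditivity $R_{0,n},\cR_{0,n},F_{0,n},\cF_{0,n}$ converge to their infima over $n$. We denote the limits by $R,\cR,F,\cF$, and define $F^\circ,L,G$ likewise. The relations in the definition pass to the limit. We write $R^\circ=R_{0,0}$.

\subsection{Finite Reproduction Alphabets and Partition Functions}

\begin{lemma}\label{finite}
For all $n$ and $\eta>0$ there are finite subsets of the ${\cal Y}_i$, containing $y_i^\circ$, such that restricting the reproduction to them increases each of $F_{0,n}(s)$, $\cF_{0,n}(s)$, $F^\circ_{0,n}(s)$ by at most $\eta$.
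\end{lemma}

\pf Take a kernel with finite $J$, and a large number $N$. The law of $(X_i,Y_i)$ has a density with respect to the product of its marginals. Given a finite partition of ${\cal Y}_i$, draw one representative of each cell from the law of $Y_i$ conditioned on that cell. Let $\hat Y_i$ represent the cell of $Y_i$. On average over the representatives, the density of $(X_i,\hat Y_i)$ is the cell average of the original density. Along increasing partitions that generate the Borel sets, these averages converge in $L^1$ to the original density. Hence some fixed partition and representatives satisfy
\[
E\min\{\rho_i(X_i,\hat Y_i),N\}\le E\rho_i(X_i,Y_i)+1/N .
\]
Replace $\hat Y_i$ by $y_i^\circ$ on the event $\{\rho_i(X_i,\hat Y_i)>N\}$, whose probability is $O(1/N)$. The distortion then exceeds the original one by at most $o(1)$ as $N\to\infty$. The information exceeds the original one by at most the sum of the binary entropies of these events. The new letter is a function of $(X_i,Y_i)$, so causality is preserved. Apply this to nearly optimal kernels of each problem, and take the union of the finite sets obtained.\epf

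Now let the reproduction alphabets be finite. Let ${\cal Z}_i$ be the convex set of \emph{partition functions}
\[
Z(x_i^n)=\sum_{y_i^n}\omega(y_i^n)\prod_{j=i}^nk_j(x_j,y_j),
\]
where $\omega$ is a probability vector, and put ${\cal Z}_{n+1}=\{1\}$. Deleting the factor $k_i$ from $Z\in{\cal Z}_i$ gives a function $Z^\flat\in{\cal Z}_{i+1}$ with $Z\le Z^\flat$. The next lemma is classical \cite{Berger,Csiszar}.

\begin{lemma}\label{dual}
\begin{enumerate}
\item Let $\pi$ be the law of $X_i^n$ conditioned on an event of positive probability. Then $E_\pi\log Z$ attains a finite maximum on ${\cal Z}_i$, and every maximizer $Z$ satisfies
\begin{equation}\label{kkt}
E_\pi[Z'/Z]\le1\qquad\text{for all }Z'\in{\cal Z}_i .
\end{equation}
\item $(n+1)F_{0,n}(s)=-\max_{Z\in{\cal Z}_0}E_\mu\log Z$. Also, $E_\mu\log z(X_i)\le-f_i$ for every convex combination $z$ of the functions $k_i(\cdot,y)$.
\end{enumerate}
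\end{lemma}

\pf The objective is upper semicontinuous in $\omega$ by Fatou's lemma, and is finite at the point mass on the letters $y_j^\circ$. At a maximizer, $E_\pi\,\epsilon^{-1}\log(1+\epsilon(Z'/Z-1))\le0$, and monotone convergence as $\epsilon\downarrow0$ gives (\ref{kkt}). For 2), write $I(X^n;Y^n)=\min_\omega E\,\mathbb D(q(\cdot;X^n)\|\omega)$ and minimize first over $q$. The same argument applies to a single letter.\epf

We shall use two elementary inequalities. If $P$ is a probability measure and $\tilde P$ has mass at most one, then $-\log t\ge2(1-\sqrt t)$ gives
\begin{equation}\label{hel}
\int\big(\sqrt{dP}-\sqrt{d\tilde P}\big)^2\le\int\log\frac{dP}{d\tilde P}\,dP .
\end{equation}
For non-zero vectors $a,b$ and the Euclidean norm $|\cdot|$,
\begin{equation}\label{norm}
\Big|\frac a{|a|}-\frac b{|b|}\Big|\le\frac{2|a-b|}{|a|}.
\end{equation}

\section{DECOMPOSITION OF THE CAUSAL LOSS AND THE MEMORY GAIN}\label{dec}

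In this section the reproduction alphabets are finite, and a causal kernel with finite $J$ is fixed.

\subsection{One-Step Losses and Gains}

A \emph{history} at time $i$ is a value $h$ of $Y^{i-1}$ with positive probability; at time $0$ it is the empty word $\emptyset$. Write $P_h,E_h,\Var_h$ for conditioning on $Y^{i-1}=h$. Let $\pi_h$ be the law of $X_i^n$ under $P_h$, and choose a maximizer $Z_h\in{\cal Z}_i$ of $E_{\pi_h}\log Z$.

For a given history at time $i\le n$, abbreviate
\[
A=X^i,\quad \xi=X_i,\quad B=X_{i+1}^n,\quad U=Y_i,\quad q(y|A)=q_i(y;h,A),\quad \nu(y)=P_h(U=y).
\]
Only letters $y$ with $\nu(y)>0$ are considered. By causality, $U\leftrightarrow A\leftrightarrow B$ is a Markov chain under $P_h$, and the law of $B$ given $A$ is the same under $P_h$ as under $\mu$. Define
\[
\tilde q(y|\xi,B)\tri\frac{\nu(y)k_i(\xi,y)Z_{hy}(B)}{Z_h(\xi,B)},\qquad
T\tri\sum_y\tilde q(y|\xi,B),\qquad
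\ell_h\tri E_h\log\frac{q(U|A)}{\tilde q(U|\xi,B)} .
\]
When the distortion is bounded, define also
\[
g_h\tri f_i+E_\mu\log Z_h-\sum_y\nu(y)E_\mu\log Z_{hy}.
\]
The expectations in $g_h$ use the unconditional source law, although the partition functions were optimized for conditional laws.

For a random vector $a=(a_y)$ put $\|a\|_h=(E_h|a|^2)^{1/2}$. Square roots, products, quotients and positive parts of vectors are taken coordinatewise. Let $\varphi(t)=t-1-\log t$, so that $\varphi(t)\ge(1-\sqrt t)^2$.

\begin{lemma}\label{tele}
For every history,
\begin{equation}\label{small}
\|\sqrt q-\sqrt{\tilde q}\|_h^2\le\ell_h,\qquad E_h\varphi(T)\le\ell_h .
\end{equation}
Moreover,
\begin{equation}\label{sums}
\frac1{n+1}\sum_{i=0}^nE\,\ell_{Y^{i-1}}=J-F_{0,n}(s),\qquad
\frac1{n+1}\sum_{i=0}^nE\,g_{Y^{i-1}}=G_{0,n}(s),
\end{equation}
where the second identity assumes bounded distortion.
\end{lemma}

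\pf The function $TZ_h$ belongs to ${\cal Z}_i$, so $E_hT\le1$ by (\ref{kkt}). The first bound is therefore an instance of (\ref{hel}). The log-sum inequality gives $\ell_h\ge-E_h\log T$, and the second bound follows. In both sums in (\ref{sums}) the terms containing partition functions telescope to $E_\mu\log Z_\emptyset=-(n+1)F_{0,n}(s)$. The remaining terms add up to $(n+1)J$ and to $\sum_if_i$, respectively.\epf

\subsection{Comparison at One Step}

\begin{lemma}\label{step}
Suppose $k_j\ge\kappa>0$ for all $j$. Let $h$ be a history at time $i$, let $\theta,\gamma\in(0,1]$ and $M\ge1$, and consider the following conditions.
\begin{itemize}
\item[(C1)] $E_\mu[Z'/Z_{hy}]\le M$ for all $y$ and all $Z'\in{\cal Z}_{i+1}$.
\item[(C2)] $\pi_h\ge\theta\,P(X_i^n\in\cdot)$.
\item[(C3)] $E_h\Var_h(\phi(B)|A)\ge\gamma\Var_h\phi(B)$ for all bounded measurable $\phi$.
\end{itemize}
Under (C1), $g_h\le\log(M/\kappa)$. Under all three conditions,
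\begin{equation}\label{one}
g_h\le\frac{19}{\kappa}\sqrt{\frac{M\ell_h}{\gamma\theta}} .
\end{equation}
\end{lemma}

\pf The first assertion follows from $Z_h\le Z_h^\flat$, Jensen's inequality and $f_i\le\log(1/\kappa)$. Since $\log t\le2\sqrt t$, it implies (\ref{one}) when $\ell_h>\theta$. Assume from now on that $\ell\tri\ell_h\le\theta$. Put
\[
\bar Z=\sum_y\nu(y)Z_{hy}\in{\cal Z}_{i+1},\qquad
v_y(B)=\sqrt{\frac{\nu(y)Z_{hy}(B)}{\bar Z(B)}},\qquad \bar v=E_hv,\qquad
\beta=2\sqrt{\frac{\ell}{\kappa\gamma}} .
\]

\emph{Step 1: $v$ is nearly constant.} The vector $v$ is the unit vector in the direction of $\sqrt{\tilde q/k_i(\xi,\cdot)}$, and it depends only on $B$. Let $u$ be the unit vector in the direction of $\sqrt{q/k_i(\xi,\cdot)}$, which depends only on $A$. The vector $\sqrt{q/k_i(\xi,\cdot)}$ has length between $1$ and $\kappa^{-1/2}$. So (\ref{norm}) and (\ref{small}) give $\|u-v\|_h\le2\sqrt{\ell/\kappa}$. Applying (C3) to each coordinate of $v$ gives $\|u-v\|_h^2\ge\gamma\|v-\bar v\|_h^2$. Hence
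\begin{equation}\label{beta}
\|u-v\|_h\le\beta,\qquad\|v-\bar v\|_h\le\beta .
\end{equation}

\emph{Step 2: $v$ is not much smaller than $\sqrt\nu$.} By (\ref{kkt}) for $\pi_{hy}$,
\[
E_h\big[q(y|A)/v_y^2\big]=E_{\pi_{hy}}[\bar Z/Z_{hy}]\le1 .
\]
Also $\sqrt{q(y|A)}\le u_y/\sqrt\kappa$, and therefore
\begin{align*}
\sqrt{q(y|A)}&\le\bar v_y\frac{\sqrt{q(y|A)}}{v_y}+\frac{u_y}{\sqrt\kappa}\Big(1-\frac{\bar v_y}{v_y}\Big)^+\\
&\le\bar v_y\frac{\sqrt{q(y|A)}}{v_y}+\frac{|u_y-v_y|+|v_y-\bar v_y|}{\sqrt\kappa}.
\end{align*}
Take norms in $L^2(P_h)$. The left side has norm $\sqrt{\nu(y)}$, and the first term on the right has norm at most $\bar v_y$. Summing squares over $y$ and using (\ref{beta}), we obtain $|(\sqrt\nu-\bar v)^+|\le2\beta/\sqrt\kappa$. Thus
\begin{equation}\label{onesided}
\|(\sqrt\nu-v)^+\|_h\le3\beta/\sqrt\kappa .
\end{equation}

\emph{Step 3: factorization.} By the definitions,
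\begin{equation}\label{three}
\log\frac{Z_h}{Z_{hy}}=\log\frac1T+\log\sum_{y'}v_{y'}^2k_i(\xi,y')+\log\frac{\nu(y)}{v_y^2}.
\end{equation}
We average each term over $y\sim\nu$ and over the unconditional law of $(\xi,B)$. By (C2), $E_\mu\le\theta^{-1}E_h$ on non-negative functions of $(\xi,B)$.

For the first term, $\log(1/T)=\varphi(T)+1-T\le\varphi(T)+2(1-\sqrt T)$. So (\ref{small}) gives
\[
E_\mu\log(1/T)\le\ell/\theta+2\sqrt{\ell/\theta}\le3\sqrt{\ell/\theta}.
\]

For the second term, let $z(\xi)=\sum_y(E_hv_y^2)k_i(\xi,y)$. This is a convex combination of the $k_i(\xi,y)$, so $z\ge\kappa$. Since $\bar v_y^2\le E_hv_y^2$ and $k_i\le1$,
\[
\big|v\sqrt{k_i(\xi,\cdot)}\big|\le\sqrt{z(\xi)}+|v-\bar v| .
\]
The second term is therefore at most $\log z(\xi)+2|v-\bar v|/\sqrt\kappa$. By Lemma~\ref{dual} and (\ref{beta}), its average is at most $-f_i+2\beta/\sqrt{\kappa\theta}$.

For the third term, $\log t\le2(\sqrt t-1)$ gives
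\[
\nu(y)\log\frac{\nu(y)}{v_y^2}\le2\,\frac{\nu(y)}{v_y}\big(\sqrt{\nu(y)}-v_y\big)^+ .
\]
By (C1), $E_\mu\sum_y\nu(y)^2/v_y^2=\sum_y\nu(y)E_\mu[\bar Z/Z_{hy}]\le M$. The Cauchy--Schwarz inequality and (\ref{onesided}) bound the average of the third term by $6\beta\sqrt{M/(\kappa\theta)}$.

Adding the three bounds gives $g_h\le3\sqrt{\ell/\theta}+8\beta\sqrt{M/(\kappa\theta)}$, which implies (\ref{one}).\epf

\section{LOWER BOUNDS ON THE CAUSAL LOSS}

\subsection{Bounded Distortion on Abstract Alphabets}

\begin{assumption}\label{asA}
\begin{enumerate}
\item $0\le\rho_i\le\rho_{\max}<\infty$ for all $i$.
\item There is $\theta\in(0,1]$ such that $P(X_{i+1}^n\in\cdot\,|X^i)\ge\theta P(X_{i+1}^n\in\cdot)$ a.s., for all $i<n$.
\end{enumerate}
\end{assumption}

Condition 2) holds for all $n$ if the source is a stationary Markov chain whose transition kernel dominates $\theta$ times its invariant law. It also holds, with the same $\theta$, for any observation of such a chain through a memoryless channel.

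\begin{theorem}\label{thA}
Under Assumptions~\ref{asA}, for every $s<0$,
\[
L_{0,n}(s)\ge\frac{\theta^3e^{2s\rho_{\max}}}{361}\,G_{0,n}(s)^2 .
\]
In the stationary case, if one $\theta$ serves for all $n$, the same inequality holds for $L(s)$ and $G(s)$.
\end{theorem}

\pf By Lemma~\ref{finite} we may take the reproduction alphabets finite. Put $\kappa=e^{s\rho_{\max}}$ and fix a causal kernel. For a history at time $i$, the law $\pi_h$ is a mixture of conditional laws of $X_i^n$ given $X^{i-1}$. So (C2) holds for every history. Applied to $hy$ and combined with (\ref{kkt}), it gives (C1) with $M=1/\theta$.

We claim that (C3) holds with $\gamma=\theta$. This is clear if $\theta=1$. Otherwise let $m(A)=E[\phi(B)|A]$ and $m_0=E_\mu\phi(B)$. The law of $B$ given $A$ is a mixture of the unconditional law, with weight $\theta$, and another law. The variance between these two components gives
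\[
\Var(\phi(B)|A)\ge\frac\theta{1-\theta}(m(A)-m_0)^2 .
\]
Hence $\Var_h\phi\le E_h\Var(\phi|A)+E_h(m(A)-m_0)^2\le\theta^{-1}E_h\Var(\phi|A)$, as claimed.

Lemma~\ref{step} now gives $g_h\le19\kappa^{-1}\theta^{-3/2}\sqrt{\ell_h}$ for every history. By (\ref{sums}) and Jensen's inequality,
\[
G_{0,n}(s)\le19\kappa^{-1}\theta^{-3/2}\sqrt{J-F_{0,n}(s)} .
\]
Take the infimum over causal kernels.\epf

\subsection{Markov Chains with Forbidden Transitions}

The letters $X_0$ and $X_1$ have \emph{no common part} if $\phi_0(X_0)=\phi_1(X_1)$ a.s.\ implies that both sides are a.s.\ constant \cite{GK}. On a finite alphabet this is equivalent to their maximal correlation $\varrho$ being less than one \cite{Wit}, because the supremum defining $\varrho$ is attained.

\begin{theorem}\label{thB}
Let the source be a stationary Markov chain on a finite alphabet, such that $X_0$ and $X_1$ have no common part. Let $0\le\rho_i\le\rho_{\max}$. There is $c>0$, depending only on the chain and on $s\rho_{\max}$, such that $L_{0,n}(s)\ge c\,G_{0,n}(s)^2$ for all $n$.
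\end{theorem}

\pf Discard the states of probability zero. The chain is irreducible and aperiodic, since otherwise its class or its phase would be a common part. Choose $m\ge1$ and $p>0$ such that all $m$-step transition probabilities are at least $p$. The stationary probabilities are then at least $p$. As before, take finite reproduction alphabets, fix a causal kernel and put $\kappa=e^{s\rho_{\max}}$. Changing one argument of a partition function changes its value by a factor of at most $1/\kappa$.

\emph{Step 1: every history satisfies (C1) with $M=p^{-1}\kappa^{-2m}$.} The ratio $Z'/Z_{hy}$ varies by a factor of at most $\kappa^{-2m}$ over its first $m$ arguments. Under $\pi_{hy}$, the law of the remaining arguments, if there are any, dominates $p$ times their stationary law. The claim follows from (\ref{kkt}).

\emph{Step 2: good histories.} Put $\theta=\kappa^{4m}p^2/4$. Call a history at time $i$ \emph{good} if $\sigma_h(a)\tri P_h(X_i=a)\ge\theta$ for all states $a$, and \emph{bad} otherwise. A good history satisfies (C2), by the Markov property. It satisfies (C3) with $\gamma=\theta p(1-\varrho^2)$, because
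\[
E_h\Var(\phi|X_i)\ge\theta E_\mu\Var(\phi|X_i)\ge\theta(1-\varrho^2)\Var_\mu\phi\ge\theta(1-\varrho^2)\,p\Var_h\phi .
\]
The middle inequality uses $E[\phi(B)|X_i]=E[E[\phi(B)|X_{i+1}]|X_i]$. The last holds because $\sigma_h$ is at most $1/p$ times the stationary law.

\emph{Step 3: bad histories are rare.} Fix $i$, and let $j=\max\{i-m,0\}$. Let $P$ be the law of $(X^n,Y^{i-1})$. Form a measure $\tilde P$ by replacing the kernels at times $j,\ldots,i-1$ with the corresponding functions $\tilde q$. Their product telescopes to
\begin{equation}\label{weight}
P(y_j^{i-1}|y^{j-1})\;\frac{Z_{y^{i-1}}(x_i^n)\prod_{l=j}^{i-1}k_l(x_l,y_l)}{Z_{y^{j-1}}(x_j^n)} .
\end{equation}
So $\tilde P$ has mass at most one, by (\ref{kkt}). For this pair the right side of (\ref{hel}) equals
\[
\lambda_i\tri\sum_{l=j}^{i-1}E\,\ell_{Y^{l-1}} .
\]
The left side of (\ref{hel}) can only decrease on passing to the marginals of $(Y^{i-1},X_i)$.

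Under $P$, every value of $X_i$ has probability at least $p$ given $Y^{j-1}$. It therefore has probability at least $p^2$ given $Y^{j-1}$ and $X_{i+m}^n$, where the latter block may be empty. For fixed $y^{i-1}$ and $x_{i+m}^n$, the weight (\ref{weight}) varies by a factor of at most $\kappa^{-4m}$. Thus the conditional law $\tilde\sigma_h$ of $X_i$ given $Y^{i-1}=h$ under $\tilde P$ satisfies $\tilde\sigma_h(a)\ge4\theta$ for all $a$.

If $h$ is bad, it follows that $|\sqrt{\sigma_h}-\sqrt{\tilde\sigma_h}|\ge\sqrt\theta$. By (\ref{norm}), such an $h$ contributes at least $\theta P(h)/4$ to the left side of (\ref{hel}) for the marginals. Hence $P(Y^{i-1}\text{ is bad})\le4\lambda_i/\theta$.

\emph{Step 4.} Use (\ref{one}) on good histories and $g_h\le\log(M/\kappa)$ on bad ones. Sum by (\ref{sums}) and take the infimum over causal kernels. This gives
\[
G_{0,n}\le\frac{19}\kappa\sqrt{\frac{M}{\gamma\theta}}\,\sqrt{L_{0,n}}+\frac{4m}\theta\log\Big(\frac M\kappa\Big)\,L_{0,n}.
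\]
Since $L_{0,n}\le\log(1/\kappa)$, the theorem follows.\epf

\subsection{Unbounded Distortion}

\begin{assumption}\label{asC}
We are in the stationary case, and the following hold.
\begin{enumerate}
\item $\rho(x',y)\le C\rho(x,y)+w(x)+w(x')$ for all $x,x',y$, where $C$ is a constant and $w$ is a finite measurable function.
\item $\mathbb D(\mu_-\times\mu_+\|\mu)<\infty$, where $\mu_-$ and $\mu_+$ are the laws of $(X_i)_{i\le0}$ and $(X_i)_{i>0}$.
\end{enumerate}
\end{assumption}

Condition 1) holds for bounded distortions and for powers of a metric. In the latter case the standing assumption on $y^\circ$ is a moment condition. The divergence in 2) is the lautum information \cite{PV} between past and future. For a Markov chain it equals $\mathbb D(P_{X_0}\times P_{X_1}\|P_{X_0,X_1})$. It is finite, for example, for stable first order autoregressions with Gaussian or Laplace innovations. By data processing, it is also finite for their observations through memoryless channels.

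\begin{theorem}\label{thC}
Under Assumptions~\ref{asC}, for every $s<0$, $L(s)=0$ if and only if $G(s)=0$.
\end{theorem}

\pf Since $L\le G$, it suffices to assume $L(s)=0$ and prove $F(s)\ge F^\circ(s)$. By Lemma~\ref{finite}, choose for each $n$ finite reproduction alphabets and a causal kernel such that $J\to F(s)$. The classical value $F'_{0,n}$ on these alphabets lies between $F_{0,n}(s)$ and $J$, so it also tends to $F(s)$.

Choose the time $i$ uniformly in $\{0,\ldots,n\}$, and let $H=Y^{i-1}$. Then $E\ell_H\to0$ by (\ref{sums}). We use the notation of Section~\ref{dec}, with $A$ and $B$ extended to the infinite past and future. Given $H$, let $(A_r,\xi_r,U_r,B_r)$, $r=1,2$, be independent copies of $(A,\xi,U,B)$ under $P_H$. Let $(\xi',B')$ be the present and the future of an independent copy of the source. Limits of random variables below are in probability, as $n\to\infty$.

Let $\psi=d(\mu_-\times\mu_+)/d\mu$. Consider the past and the future of a cut, together with variables generated from the past and independent randomness. Replacing the future by an independent copy multiplies their joint law by $\psi$. Since $\psi$ is integrable and its distribution does not depend on $n$, events whose probabilities tend to zero keep this property. We call this \emph{replacement}.

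By (\ref{small}), and by replacement at the cut after $i$,
\begin{equation}\label{tv}
\sum_y\big|q(y|A_r)-\tilde q(y|\xi_r,B_r)\big|\to0,\qquad
\sum_y\big|q(y|A_r)-\tilde q_r(y)\big|\to0,
\end{equation}
where $\tilde q_r\tri\tilde q(\cdot|\xi_r,B')$. Define
\[
\Lambda(y)\tri\frac{\tilde q(y|\xi_2,B_2)}{\tilde q_2(y)}
=\frac{Z_{Hy}(B_2)\,Z_H(\xi_2,B')}{Z_{Hy}(B')\,Z_H(\xi_2,B_2)} .
\]
Given all the other variables, $U_r$ has law $q(\cdot|A_r)$. So (\ref{tv}) implies $\Lambda(U_2)\to1$.

\emph{Step 1: $\Lambda(U_1)\to1$.} Fix $\eta,\epsilon>0$. Let $S=\{y:|\Lambda(y)-1|>\eta\}$ and $K_r=\{y:k(\xi_r,y)\ge\epsilon\}$. Then $\tilde q_2(S)\to0$ by (\ref{tv}). The ratio $\tilde q_1(y)/\tilde q_2(y)$ equals $k(\xi_1,y)/k(\xi_2,y)$ times a factor that does not depend on $y$. Hence
\[
\tilde q_1(S\cap K_2)\,\tilde q_2(K_1)\le\epsilon^{-2}\,\tilde q_2(S)\sum_y\tilde q_1(y)\to0 .
\]
By (\ref{tv}) and bounded convergence, $P(U_1\in S\cap K_2,\ U_2\in K_1)\to0$. Now $E\rho(\xi_r,U_r)\le J/|s|$ is bounded in $n$. By Assumptions~\ref{asC}-1), the variables $\rho(\xi_2,U_1)$ and $\rho(\xi_1,U_2)$ are therefore tight. So $P(U_1\notin K_2)$ and $P(U_2\notin K_1)$ tend to zero with $\epsilon$, uniformly in $n$. It follows that $P(U_1\in S)\to0$.

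\emph{Step 2: the ratio $Q=Z_{HU_1}/Z_{HU_2}$ satisfies $Q(B')\to1$.} By Step 1,
\[
Q(B_2)/Q(B')=\Lambda(U_1)/\Lambda(U_2)\to1 .
\]
Given $(H,U_1,U_2,B')$, the mean of $Q(B_2)$ is at most one, by (\ref{kkt}) for $\pi_{HU_2}$. So $Q(B_2)\le1+\eta$ with conditional probability at least $\eta/(1+\eta)$. Consequently
\[
\frac\eta{1+\eta}\,P\big(Q(B')>1+2\eta\big)\le P\Big(\frac{Q(B_2)}{Q(B')}\le\frac{1+\eta}{1+2\eta}\Big)\to0 .
\]
Exchanging the two copies shows that $Q(B')$ and $1/Q(B')$ have the same law, which proves the claim.

\emph{Step 3: factorization.} Let $z=\sum_y\nu(y)k(\cdot,y)$, which is determined by $H$. Let
\[
S'=\{y:Z_{Hy}(B')\le(1+\eta)Z_{HU_1}(B')\}.
\]
By Step 2 and (\ref{tv}), $\tilde q_2(S')\to1$. On the other hand,
\[
\tilde q_2(S')\le(1+\eta)\frac{z(\xi_2)Z_{HU_1}(B')}{Z_H(\xi_2,B')}
=\frac{1+\eta}{\Lambda(U_1)}\cdot\frac{z(\xi_2)Z_{HU_1}(B_2)}{Z_H(\xi_2,B_2)} .
\]
Use Step 1, and recall that $\eta$ is arbitrary. Then apply replacement at the cut before $i$, regarding $U_1$ as drawn from $\nu$ given $H$. We obtain
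\begin{equation}\label{inprob}
\log^+\frac{Z_H(\xi',B')}{z(\xi')Z_{HU_1}(B')}\to0 .
\end{equation}

\emph{Step 4: summation.} Fix $\eta\in(0,1)$, and put
\[
\hat z=(1-\eta)z+\eta k(\cdot,y^\circ),\qquad
e_n=\log^+\frac{(1-\eta)Z_H(\xi',B')}{\hat z(\xi')Z_{HU_1}(B')} .
\]
Then $e_n\to0$ by (\ref{inprob}). With $\psi=\psi(A_1,B')$, which is a.s.\ positive,
\[
e_n\le\log\frac1\eta+|s|\rho(\xi',y^\circ)+\log^+\psi+\log^+\frac{Z_H^\flat(B')}{\psi\,Z_{HU_1}(B')} .
\]
The second and third terms are integrable and have fixed distributions; for the third, this is Assumptions~\ref{asC}-2). By a change of measure and (\ref{kkt}), the last fraction has mean at most $E[Z_H^\flat(B_1)/Z_{HU_1}(B_1)]\le1$. So the $e_n$ are uniformly integrable, and $Ee_n\to0$.

Finally, for a copy $\bar X$ of the source independent of $Y^n$,
\[
\log Z_\emptyset(\bar X^n)=\sum_{i=0}^n\log\frac{Z_{Y^{i-1}}(\bar X_i^n)}{Z_{Y^i}(\bar X_{i+1}^n)} .
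\]
Divide by $n+1$ and take expectations. By Lemma~\ref{dual},
\[
-F'_{0,n}\le E\log\hat z(\xi')-\log(1-\eta)+Ee_n\le-F^\circ(s)-\log(1-\eta)+Ee_n .
\]
Let $n\to\infty$ and then $\eta\to0$.\epf

\section{PROPERTIES OF THE EQUALITY CASE AND EXAMPLES}

\subsection{The Equality Case}

\begin{corollary}\label{cor}
In the stationary case, suppose that the hypotheses of Theorem~\ref{thA} (with one $\theta$ for all $n$), Theorem~\ref{thB} or Theorem~\ref{thC} hold.
\begin{enumerate}
\item Let $D$ be interior to the interval on which $0<R<\infty$, and suppose that $D$ lies on no non-degenerate linear segment of $R$. Then $\cR(D)=R(D)$ if and only if $R(D)=R^\circ(D)$.
\item If $L(s)=0$ and a single letter kernel attains $F^\circ(s)$, then applying it letter by letter turns the source into an independent sequence.
\item Suppose the distortion is squared error, $X_0$ is a Gaussian variable with variance $\sigma^2>0$, and $s<-1/(2\sigma^2)$. Then $L(s)=0$ if and only if the source is i.i.d. The source need not be jointly Gaussian.
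\end{enumerate}
\end{corollary}

\pf 1) One direction follows from $R\le\cR\le R^\circ$. Conversely, let $s<0$ be a supporting slope of $R$ at $D$. Then $\cF(s)\le\cR(D)-sD=F(s)$, so $L(s)=0$ and hence $G(s)=0$. Choose $D_j$ with $R^\circ(D_j)-sD_j\to F(s)$. Then also $R(D_j)-sD_j\to F(s)$. The convex function $D'\mapsto R(D')-sD'$ has the unique minimizer $D$, so $D_j\to D$. The convex function $R^\circ$ is finite wherever $R$ is, since $I(X_i;Y_i)\le I(X^n;Y^n)$. It is therefore continuous at $D$, and $R^\circ(D)=R(D)$.

2) The memoryless kernel has $J=F^\circ(s)-\frac1{n+1}\mathbb D(P_{Y^n}\|\prod_iP_{Y_i})$. Since $J\ge F(s)=F^\circ(s)$, the divergence is zero.

3) At these slopes the optimal single letter kernel is $Y=\alpha X+N$, with $\alpha>0$ and $N$ an independent Gaussian variable. If $L(s)=0$, the characteristic function of $Y^n$ factorizes by 2), and so does that of $X^n$. Conversely, an i.i.d.\ source has $G(s)=0$.\epf

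\subsection{Examples}

For finite reproduction alphabets, Lemma~\ref{dual} and Jensen's inequality give
\begin{equation}\label{jensen}
(n+1)F_{0,n}(s)\ge-\log\max_{y^n}E\prod_{i=0}^nk(X_i,y_i).
\end{equation}
Below, $S_i$ and $W_i$ are independent fair bits, and $V_i$ is $S_{i-1}$ flipped independently with probability $1/4$. We put
\[
\delta=\frac1{1+e},\qquad b=\log\frac2{1+e^{-1}},\qquad p=\frac14+\frac\delta2 .
\]
Then $\delta<b$ and $p<1/2$. Sending a fair bit through the binary symmetric channel BSC($\delta$) has information plus Hamming distortion equal to $b$.

\medskip\noindent\emph{1) The exponent two is optimal.}
Let $X_i=(S_i,V_i)$, $s=-1$ and $\rho=1\{S\ne\hat S\}+\epsilon1\{V\ne\hat V\}$, with $0<\epsilon\le1$. This is a Markov chain that satisfies Assumptions~\ref{asA} with $\theta=1/2$ and $\rho_{\max}=2$. Obtain $\hat S_i$ from $S_i$ through BSC($\delta$), and put $\hat V_i=\hat S_{i-1}$. This causal kernel shows that $\cF\le b+p\epsilon$.

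The pairs $(S_{i-1},V_i)$ are independent. So (\ref{jensen}) and Hoeffding's lemma give
\[
F\ge b-\log(1-p+pe^{-\epsilon})\ge b+p\epsilon-\epsilon^2/8 .
\]
With $n=0$ they give $F^\circ\ge b+\epsilon/2-\epsilon^2/8$. Thus
\[
L\le\epsilon^2/8,\qquad G\ge(1/2-p)\epsilon-\epsilon^2/8 .
\]
Letting $\epsilon\to0$ rules out any smaller exponent in Theorems~\ref{thA} and~\ref{thB}.

\medskip\noindent\emph{2) A common part can make causality free.}
Let $X_i=(S_{i-1},S_i)$, and let $\rho$ count the wrong bits. This chain is irreducible and aperiodic. Describe each $S_i$ once, through a binary symmetric channel with crossover probability $e^{2s}/(1+e^{2s})$, and use the description twice. This kernel is causal and attains (\ref{jensen}) in the limit. Hence, for all $s<0$,
\[
F(s)=\cF(s)=\log\frac2{1+e^{2s}}<2\log\frac2{1+e^s}=F^\circ(s).
\]
In particular, even independence of letters two steps apart cannot replace our hypotheses on the source.

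\medskip\noindent\emph{3) Zero loss does not imply independence.}
Take Hamming distortion on $\{0,1,*\}$. Let $X_i=S_i$, except that $X_i=*$ on a stationary set of times independent of the bits. Suppose $P(X_i=*|X^{i-1})\le e^s/(1+2e^s)$ a.s., and let $z=\frac12k(\cdot,0)+\frac12k(\cdot,1)$. Direct calculation gives $E[k(X_i,y)/z(X_i)|X^{i-1}]\le1$ for each of the three letters $y$. So $Z=\prod_iz(x_i)$ satisfies (\ref{kkt}), and by Jensen's inequality it is a maximizer for every $n$. Thus $L(s)=G(s)=0$, whatever the memory of the starred times.

\medskip\noindent\emph{4) Linear segments must be excluded in Corollary~\ref{cor}-1).}
Let $X_i=(S_i,V_i,W_i)$, $s=-1$ and
\[
\rho=1\{S\ne\hat S\}+1\{V=\hat V,\ W\ne\hat W\}+b\,1\{V\ne\hat V\}.
\]
Again $\theta=1/2$. Integrating first over the $W_i$ gives $E\prod_ik(X_i,y_i)=e^{-2b(n+1)}$ for all $y^n$. By (\ref{jensen}), $R(D)\ge2b-D$.

Choose $\hat S_i$ and $\hat V_i$ as in Example 1). Obtain $\hat W_i$ from $W_i$ through BSC($\delta$) if $V_i=\hat V_i$, and let it be a fresh fair bit otherwise. This causal kernel gives each value of $(\hat S_i,\hat W_i)$ the probability $e^{2b}k/4$, so $J\le2b$. Its limiting distortion is $D_1=\delta+(1-p)\delta+pb$. Hence $\cR(D_1)=R(D_1)=2b-D_1$.

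For a single letter,
\[
I(X;Y)+E\rho=2b+\mathbb D\big(P_{X,Y}\,\big\|\,e^{2b}k\,P_X\times P_Y\big).
\]
If the divergence vanishes, then $P(V\ne\hat V)=1/2$ and the distortion is $\delta+(\delta+b)/2>D_1$. Since the infimum defining $R^\circ(D_1)$ is attained, it follows that $R^\circ(D_1)>R(D_1)$.

\section{CONCLUSION AND FUTURE WORK}

\subsection{Conclusion}
For single letter distortion and the three classes of sources and distortions considered, the causal and classical functions share a supporting line of negative slope only if that line also supports the memoryless function. In the first two classes the causal loss is bounded below by a constant times the square of the memory gain, and this order is exact.

\subsection{Future Work}
The powers of $\theta$ and $e^{s\rho_{\max}}$ in (\ref{main}) have not been optimized. We also leave open the equality cases for sources whose past and future have a common part, and for the distortion functions with memory, $\rho_{0,i}(x^i,y^i)$, allowed in \cite{CSK}.

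\end{document}
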